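# Memory-Independent Linear Convergence of a Safeguarded Subspace Gradient Method under a Sharp Curvature Condition and Its Application in Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract:** The dynamically adjusted subspace gradient method of Huo, Wu, Xia and Yao compares each trial value with the mean of all earlier function values and then applies Andrei's acceleration step. Its R-linear convergence theorem needs averaging weights bounded away from one, which excludes that mean. We show when the acceleration step, with a simple acceptance test, makes this restriction unnecessary. Let the objective be bounded below with a Lipschitz gradient, and let the step size be capped. Suppose that the curvature along short segments varies by a factor of at most two, as it does for every $C^2$ function with a compact level set. Then, for all weights, the method is eventually monotone and reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations. Under the Polyak–Łojasiewicz inequality it converges linearly, with a factor independent of the weights. The constant two is best possible: with the plain mean and an Armijo parameter below $1/2$, all runs with bounded steps on all $\mu$-strongly convex functions with $L$-Lipschitz gradient converge R-linearly if and only if $L\le2\mu$. Without the curvature condition, the capped method still converges R-linearly for almost every linear perturbation of the objective, provided that the perturbed level set is compact. This covers smoothed image restoration models with an injective blur, for almost every observed image.

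**Keywords:** subspace method; conjugate gradient method; nonmonotone line search; acceleration step; linear convergence

## 1. Introduction

Conjugate gradient methods address the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ has a continuous gradient $g$. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Classical methods, such as those of Hestenes and Stiefel [1] and Dai and Yuan [2], obtain the search direction $d_{k+1}$ by adding a multiple of $d_k$ to $-g_{k+1}$.

The step size $\alpha_k$ is often taken from the line search of Zhang and Hager [3]. For $0<\delta<\sigma<1$, it requires

$$f(x_k+\alpha_kd_k)\le C_k+\delta\alpha_kg_k^Td_k,\tag{2}$$

$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k,\tag{3}$$

where, for weights $\tau_k\in[0,1]$,

$$C_0=f_0,\quad Q_0=1,\quad Q_{k+1}=\tau_kQ_k+1,\quad C_{k+1}=C_k-\frac{C_k-f_{k+1}}{Q_{k+1}}.\tag{4}$$

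The number $Q_k\in[1,k+1]$ measures the memory of the search. For $\tau_k\equiv1$, $C_k$ is the *plain mean* of $f_0,\dots,f_k$.

Yuan and Stoer [4] proposed choosing the direction by minimizing a quadratic model on a small subspace. Dai and Kou [5] and Liu and Liu [6] developed this idea with Barzilai–Borwein curvature estimates. Huo, Wu, Xia and Yao [7] combined a three-dimensional subspace, the plain mean and Andrei's acceleration step [8,9] in their DSCG method. Their Theorem 1 states that $\liminf\|g_k\|=0$. Their Theorem 2 states that

$$f_k-f^*\le\theta^k(f_0-f^*),\qquad\theta\in(0,1),\tag{5}$$

where $f^*=\inf f$, provided that $f$ is uniformly convex, the steps are bounded and $\tau_{\max}<1$. The proof uses $\tau_{\max}$ as the upper bound on the weights in [3], so the last hypothesis excludes the line search that defines DSCG. Both proofs also assume that the accelerated point passes test (2), which can fail (Example 1).

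Bounded memory is the usual hypothesis elsewhere too. It is needed for the linear rate in [3] and for the $O(\varepsilon^{-2})$ bound for this search in [10]. Periodic damping [11] enforces it. Qian, Tao, Pan and Qi [12] and Kanzow and Lehmann [13] replace convexity by the Kurdyka–Łojasiewicz property, but they keep $1/Q_k$ bounded away from zero. The recent rates for subspace methods in [14] concern monotone methods. We know of no published linear rate for the plain mean.

We add to DSCG the acceptance test that its analysis presupposes, and prove the following for functions that are bounded below and have a Lipschitz gradient.

- With capped steps and a curvature condition, the method becomes monotone after finitely many iterations, whatever the weights (Theorem 1).
- If the Polyak–Łojasiewicz (PŁ) inequality [15] also holds, then (5) holds with one $\theta$ for all weights. The cap and the curvature condition can be dropped if $f$ is convex with a positive definite Hessian at its minimizer (Theorem 2).
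- For almost every linear perturbation of $f$ with a compact level set, the capped method converges R-linearly without convexity or a curvature condition (Theorem 3).
- On strongly convex functions, for bounded steps and $\delta<1/2$, we determine exactly which condition numbers and weights guarantee R-linear convergence (Theorem 4 and Corollary 1).

The near-exactness of the acceleration step on nearly quadratic functions is its original motivation [8,9]. Line search conditions adapted to the accelerated point appear in [16], and the use of generic linear perturbations goes back to [17]. What is new here is that the step removes the dependence on the memory, together with the exact threshold for this effect.

Section 2 fixes notation. Section 3 gives the method and its convergence analysis. Section 4 contains the sharpness examples and the application, and Section 5 concludes.

## 2. Preliminary

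As in [7], $d_{k+1}$ is sought in $\Omega_{k+1}=\operatorname{Span}\{g_{k+1},s_k,g_k\}$. The model is $g_{k+1}^Td+\frac12d^TB_{k+1}d$, where

$$B_{k+1}s_k=y_k^*=y_k+\frac{\max\{2(f_k-f_{k+1})+(g_{k+1}+g_k)^Ts_k,\,0\}}{\|s_k\|^2}\,s_k .$$

In particular, $s_k^Ty_k^*\ge s_k^Ty_k$.

To describe one line search, we suppress the index $k$ and put

$$u=\frac{d_k}{\|d_k\|},\quad\psi(s)=f(x_k+su),\quad p=-\psi'(0),\quad a=\alpha_k\|d_k\|,\quad h=\frac{\psi'(a)+p}{a}.\tag{6}$$

Thus $a$ is the length of the trial step, and $h$ is the mean curvature along it. Condition (2) reads $\psi(a)\le C_k-\delta pa$, and (3) reads $ha\ge(1-\sigma)p$. Andrei's step replaces $a$ by $p/h$.

We write $\mathcal L=\{x:f(x)\le f_0\}$ and

$$S_k=\sum_{j=1}^k\frac1{Q_j}.$$

The class $\mathcal F_{\mu,L}$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient. A stationary point is *nondegenerate* if $g$ is differentiable at that point with a nonsingular derivative.

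## 3. Proposed Method

### 3.1. Direction Selection

The directions are those of [7]. Fix $\zeta_1,\zeta_2>0$, $\zeta_0\in(0,1)$ and $\zeta_3\in[0,1)$, and let $\xi_k\in[1.2,1.75]$ be the adaptive factor of [7]. Here and in Lemma 1, abbreviate $g_{k+1},s_k,y_k,y_k^*$ to $g,s,y,y^*$. The basic test is

$$s^Ty\ge\zeta_1\|s\|^2,\qquad\|y^*\|^2\le\zeta_2\,s^Ty^*.\tag{7}$$

**Case I: three-dimensional model.** Let $\rho_k$ be the stored estimate of the curvature term for $g_k$. Put

$$w_k=\xi_k\frac{g^Tg_k\|y\|^2}{s^Ty},\quad n_k=1-\frac{(g_k^Ty^*)^2}{\rho_ks^Ty^*},\quad N_k=\max\Big\{\frac{\|y^*\|^2}{s^Ty^*},\frac{4\|y^*\|^4\|g_k\|^2}{\rho_k(s^Ty^*)^2}\Big\}.$$

This case requires (7), $n_k\ge\zeta_0$, $\rho_k\ge\zeta_1\|g_k\|^2$ and $N_k\le\zeta_2$. Define

$$P=\begin{pmatrix}s^Ty^*&g_k^Ty^*\\g_k^Ty^*&\rho_k\end{pmatrix},\quad r=\begin{pmatrix}g^Ty^*\\w_k\end{pmatrix},\quad D=\begin{pmatrix}\rho_{k+1}&r^T\\r&P\end{pmatrix},$$

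where $\rho_{k+1}=\xi_k\max\{r^TP^{-1}r,\,N_k\|g\|^2\}$. With $W=(g,s,g_k)$, the direction is $d_{k+1}=-WD^{-1}W^Tg$.

**Case II: two-dimensional directions.** If (7) holds, the same formula may be used with

$$W=(g,s),\quad P=s^Ty^*,\quad r=g^Ty^*,\quad\rho_{k+1}=\xi_k\frac{\|g\|^2\|y^*\|^2}{s^Ty^*}.$$

Alternatively, suppose that

$$s^Ty\ge\zeta_1\|s\|^2,\qquad\|g\|\|d_k\|\le\zeta_3d_k^Ty,\qquad|g^Ty\;g^Td_k|\le\zeta_3\,d_k^Ty\,\|g\|^2.\tag{8}$$

Then one may take $d_{k+1}=-g+\beta_kd_k$ with $\beta_k=\max\{g^Ty,\|g\|^2\}/d_k^Ty$.

**Case III: steepest descent.** Otherwise, $d_{k+1}=-g$.

The order in which the tests are tried does not affect our results.

### 3.2. Description of the Safeguarded DSCG Algorithm

Fix a cap $\hat\alpha\in(0,\infty]$. A step $\alpha_k\in(0,\hat\alpha]$ satisfying (2) is *regular* if it satisfies (3). It is *capped* if it violates (3) and $\alpha_k=\hat\alpha<\infty$.

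**Algorithm 1: Acceleration Strategy with an Acceptance Test.**

- Step 1: Put $z_k=x_k+au$. Let $t=p/h$ for a regular step and $t=a$ for a capped step.
- Step 2: Put $\hat x_k=x_k+tu$.
- Step 3: If $f(\hat x_k)\le C_k+\delta\alpha_kg_k^Td_k$, set $x_{k+1}=\hat x_k$. Otherwise set $x_{k+1}=z_k$.

**Algorithm 2: Safeguarded DSCG.**

- Step 1: Choose $x_0$ and the weights $\tau_k\in[0,1]$. Set $d_0=-g_0$ and $k=0$.
- Step 2: Stop if $g_k=0$.
- Step 3: Choose any regular or capped step, apply Algorithm 1, and update (4).
- Step 4: Compute $d_{k+1}$ as in Section 3.1, increase $k$, and return to Step 2.

The test needs no extra evaluation, since DSCG already computes $f(\hat x_k)$ to update $C_k$. A *run* is any sequence that Algorithm 2 can generate. Every DSCG sequence with $\alpha_k\le\hat\alpha$ that satisfies inequality (50) of [7], on which the proofs there rest, is a run. We discuss infinite runs, since finite ones end at a stationary point.

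### 3.3. Convergence Analysis

The first two assumptions are those of [7].

**Assumption 1.** *The function $f$ is continuously differentiable and bounded below.*

**Assumption 2.** *The gradient $g$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$.*

Along a segment, let $m$ and $M$ denote the essential infimum and supremum of the second derivative of $f$ with respect to arc length. They are finite by Assumption 2.

**Assumption 3.** *At least one of the following holds.*

*(a) For every $\epsilon>0$ there is $r_0>0$ such that, on every segment of length at most $r_0$ with an endpoint in $\mathcal L$,*

$$M\le2\max\{m,0\}+\epsilon.\tag{9}$$

*(b) The set $\mathcal L$ is compact, and all its stationary points are nondegenerate.*

Condition (a) does not restrict the condition number of a smooth function. If $f\in C^2$ and $\mathcal L$ is compact, uniform continuity of the Hessian near $\mathcal L$ gives even $M\le m+\epsilon$. Condition (a) also holds for every $f\in\mathcal F_{\mu,L}$ with $L\le2\mu$.

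The following assumption is an alternative under which no cap is needed.

**Assumption 4.** *The set $\mathcal L$ is compact and contains exactly one stationary point $x^*$. At $x^*$, the gradient has a positive definite derivative $H$.*

Assumption 4 holds for every convex function with a positive definite Hessian at a minimizer.

Our first lemma corresponds to Lemmas 3 and 6 of [7]. We include a short proof.

**Lemma 1.** *Under Assumption 2, there are $c_1,c_2>0$, depending only on $L$ and $\zeta_0,\dots,\zeta_3$, such that*

$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad\|d_k\|\le c_2\|g_k\|.\tag{10}$$

**Proof.** Steepest descent needs no argument. Under (8), $|\beta_kg^Td_k|\le\zeta_3\|g\|^2$. Since $s$ is a positive multiple of $d_k$, also $\|\beta_kd_k\|\le\max\{L/\zeta_1,\zeta_3\}\|g\|$. This gives (10) for the hybrid direction.

For the two model directions, (7) implies $\|y^*\|^2/s^Ty^*\ge s^Ty^*/\|s\|^2\ge\zeta_1$. Hence $D_{ii}\ge\zeta_1\|W_i\|^2$ for each column $W_i$ of $W$. Moreover, $P$ is positive definite and $r^TP^{-1}r\le\frac56\rho_{k+1}$. Thus $D$ is positive definite, and after scaling to unit diagonal its determinant is at least $\zeta_0/6$.

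The scaled matrix has trace at most $3$, so the product of all its eigenvalues except the least is at most $9/4$. The least eigenvalue is therefore at least $2\zeta_0/27$, and

$$v^TDv\ge\frac{2\zeta_0\zeta_1}{27}\sum_iv_i^2\|W_i\|^2\ge\frac{2\zeta_0\zeta_1}{81}\|Wv\|^2.$$

For $v=-D^{-1}W^Tg$ we have $v^TDv=-g^Td_{k+1}\le\|g\|\|d_{k+1}\|$. This proves the second bound in (10).

The first component of $Dv$ is $-\|g\|^2$, so the Cauchy–Schwarz inequality gives $-g^Td_{k+1}\ge\|g\|^4/\rho_{k+1}$. In Case II, $\rho_{k+1}\le2\zeta_2\|g\|^2$. In Case I, $|w_k|\le2L^2\|g\|\|g_k\|/\zeta_1$, and $P$ scaled to unit diagonal has least eigenvalue at least $n_k/2$. Hence

$$r^TP^{-1}r\le\frac2{\zeta_0}\Big(\zeta_2+\frac{4L^4}{\zeta_1^3}\Big)\|g\|^2.$$

In both cases $\rho_{k+1}/\|g\|^2$ is bounded, which proves the first bound. ∎

Put $c=c_1/c_2$ and $c_3=\min\{(1-\sigma)c^2/L,\ \hat\alpha c_1\}$. By (10), $c\|g_k\|\le p\le\|g_k\|$.

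**Lemma 2.** *Under Assumptions 1 and 2, Algorithm 2 is well defined, $f_k\le C_k$, the sequence $C_k$ is nonincreasing, and $x_k,z_k\in\mathcal L$. Moreover,*

$$ht\le p,\qquad t\le\frac a{1-\sigma},\qquad p\min\{a,t\}\ge c_3\|g_k\|^2,\tag{11}$$

$$f_{k+1}\le\min\{f(\hat x_k),\ C_k-\delta c_3\|g_k\|^2\}.\tag{12}$$

**Proof.** Suppose $f_k\le C_k$. If $\hat\alpha$ is finite and satisfies (2), it is an admissible step. Otherwise, the function $f(x_k+\alpha d_k)-f_k-\delta\alpha g_k^Td_k$ has negative slope at $0$ and is positive at some finite $\alpha'\le\hat\alpha$. Its minimizer on $[0,\alpha']$ is interior and satisfies (2) and (3).

For a regular step, $(1-\sigma)p/a\le h\le L$. Hence $t=p/h\ge p/L$ and $a\ge(1-\sigma)t$. For a capped step, $t=a$, $ha<(1-\sigma)p$ and $pa\ge\hat\alpha c_1\|g_k\|^2$. This proves (11).

Both outcomes of Algorithm 1 give $f_{k+1}\le C_k-\delta pa$. If $\hat x_k$ is rejected, then $f(z_k)<f(\hat x_k)$. This proves (12). By (4), $f_{k+1}\le C_{k+1}\le C_k$, which completes the induction. ∎

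By (4) and (12), $\sum\|g_k\|^2/(k+2)<\infty$. As in [3,7], this gives $\liminf\|g_k\|=0$ under Assumptions 1 and 2 alone. To go further, we use the term $f(\hat x_k)$ in (12).

When $\hat\alpha<\infty$, put $\Gamma=\hat\alpha c_2/c$. Then

$$a\le\Gamma p,\qquad\|s_k\|\le\max\{a,t\}\le\frac{\Gamma p}{1-\sigma}.\tag{13}$$

**Lemma 3.** *Let Assumptions 1–3 hold and $\hat\alpha<\infty$. There are $\varepsilon_0,c_4>0$, independent of the weights and the run, such that $\|g_k\|\le\varepsilon_0$ implies*

$$f_{k+1}\le f_k-c_4\|g_k\|^2.\tag{14}$$

**Proof.** By (11) and (12), it suffices to bound $\psi(0)-\psi(t)$ from below by a fixed positive multiple of $pt$.

*Under Assumption 3(a).* Put

$$K=\Gamma L,\qquad\epsilon=\min\Big\{\frac\sigma\Gamma,\ \frac{(1-\sigma)(1-\sigma^2)}{2\Gamma(K+1)}\Big\},\qquad\varepsilon_0=\frac{(1-\sigma)r_0}\Gamma,$$

where $r_0$ corresponds to $\epsilon$. By (13), inequality (9) holds on $[0,\max\{a,t\}]$. Since $h$ is the mean of $\psi''$ on $[0,a]$, we have $m\le h\le M$.

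For a capped step, $ha<(1-\sigma)p$ and $\epsilon a\le\sigma p$. Therefore

$$\psi(a)-\psi(0)\le-pa+\max\{h,0\}a^2+\tfrac12\epsilon a^2\le-\tfrac12\sigma pa.$$

For a regular step, $h\ge(1-\sigma)/\Gamma$, so

$$\epsilon\le\frac{(1-\sigma^2)h}{2(K+1)}<h.\tag{15}$$

Thus (9) forces $m>0$ and $M\le2m+\epsilon$. Since $p=ht$,

$$V:=\frac{\psi(0)-\psi(t)}{t^2}=h-\frac m2-\frac1{t^2}\int_0^t(t-s)(\psi''(s)-m)\,ds.$$

The bound $\psi''-m\le m+\epsilon$ gives

$$V\ge h-m-\epsilon/2.\tag{16}$$

For a second estimate, split the integral at $(1-\sigma)t\le a$. We have $\psi''-m\ge0$ and $a/t=ah/p\le K$, so the first part is at most

$$t\int_0^a(\psi''-m)\,ds=ta(h-m)\le Kt^2(h-m).$$

The second part is at most $(m+\epsilon)\sigma^2t^2/2$. Using $m\le h$, we obtain

$$V\ge\tfrac12(1-\sigma^2)h-K(h-m)-\epsilon/2.\tag{17}$$

Add $K$ times (16) to (17) and use (15). This gives $(K+1)V\ge(1-\sigma^2)h/4$, that is,

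$$\psi(0)-\psi(t)\ge\frac{1-\sigma^2}{4(K+1)}\,pt.$$

*Under Assumption 3(b).* Nondegenerate stationary points are isolated, so $\mathcal L$ contains finitely many. By compactness and nonsingularity, there is $B$ such that every $x\in\mathcal L$ with small enough gradient satisfies

$$\|x-\bar x\|\le B\|g(x)\|\tag{18}$$

for one of these points $\bar x$. Apply this to $x_k$, and put $q=u^Tg'(\bar x)u$.

By (13), all points $x_k+su$ with $0\le s\le\max\{a,t\}$ lie within $(B/c+\Gamma/(1-\sigma))p$ of $\bar x$. If $\varepsilon_0$ is small enough, differentiability of $g$ at $\bar x$ therefore gives

$$|\psi'(s)+p-qs|\le(1-\sigma)p/8$$

for these $s$. Taking $s=a$ and using (11), we get $|h-q|t\le p/8$. Hence

$$\psi'(s)\le-p+hs+p/4\qquad(0\le s\le t).\tag{19}$$

Integration, together with $ht\le p$, gives $\psi(0)-\psi(t)\ge pt/4$. ∎

Under Assumption 4, inequality (18) holds on all of $\mathcal L$ with $\bar x=x^*$, after enlarging $B$.

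**Lemma 4.** *Let Assumptions 1, 2 and 4 hold, and let $\hat\alpha\in(0,\infty]$. There is $E_*>0$, independent of the weights and the run, such that $C_k-f^*\le E_*$ implies (14) with $c_4=c_3/4$.*

**Proof.** Let $q_0>0$ be the least eigenvalue of $H$. Put $q=u^THu$ and $B'=1+2B/(cc_3)$. Choose $\epsilon>0$ so that

$$\epsilon B'\le\frac{q_0}2,\qquad\epsilon\Big(\frac{2B}c+\frac{2(1+B')}{q_0}\Big)\le\frac14.$$

Choose $r_0>0$ such that $\|g(x)-H(x-x^*)\|\le\epsilon\|x-x^*\|$ for $\|x-x^*\|\le r_0$.

The sublevel sets of $f$ shrink to $x^*$. So, for small $E_*$, both $x_k$ and $z_k$ lie within $r_0/2$ of $x^*$, and $p\le q_0r_0/4$. Whenever $\|x_k+su-x^*\|\le r_0$, inequality (18) gives

$$|\psi'(s)+p-qs|\le\epsilon(2Bp/c+s).$$

Take $s=a$. By (11), $a\ge c_3p$, so $|h-q|\le\epsilon B'$ and $h\ge q_0/2$. It follows that $t\le2p/q_0\le r_0/2$. The displayed estimate thus applies on $[0,t]$, and our choice of $\epsilon$ yields (19). Integrate it and use (11) and (12). ∎

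Lemma 3 controls only iterations with small gradients. The next theorem shows that the others occur finitely often, even with the plain mean.

**Theorem 1.** *Let Assumptions 1–3 hold and $\hat\alpha<\infty$. For all weights $\tau_k\in[0,1]$ and every run, the following hold.*

*(i) Inequality (14) holds for all large $k$. In particular, $\sum_k\|g_k\|^2<\infty$.*

*(ii) Put $\Delta=f_0-f^*$, $b_0=\delta c_3\varepsilon_0^2$ and $R=\lfloor2\Delta/b_0\rfloor+1$. For $0<\varepsilon\le\varepsilon_0$, we have $\|g_k\|\le\varepsilon$ for some*

$$k\le2^{R+1}\Big(\Big\lfloor\frac\Delta{c_4\varepsilon^2}\Big\rfloor+1\Big).$$

*(iii) Under Assumption 3(b), $x_k$ converges R-linearly to a stationary point.*

**Proof.** Call an index $j$ *large* if $\|g_j\|>\varepsilon_0$. We claim that a large index imposes a permanent ceiling:

$$f_i\le C_j-b_0\qquad\text{for all }i>j.\tag{20}$$

For $i=j+1$, this follows from (12). Suppose it holds for $i$. If $i$ is large, then $f_{i+1}\le C_i-b_0\le C_j-b_0$. Otherwise, $f_{i+1}\le f_i$ by Lemma 3. This proves (20).

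Put $U_i=\max\{C_i-C_j+b_0,0\}$. By (4), (20) and $Q_i\le i+1$,

$$U_i\le\frac i{i+1}U_{i-1}\qquad(i>j).$$

Since $U_j=b_0$, we get $U_{2j+1}\le b_0/2$. Therefore

$$C_{2j+1}\le C_j-b_0/2\qquad\text{for every large }j.\tag{21}$$

(i) The sequence $C_k$ converges, so (21) allows only finitely many large indices. Lemma 3 gives (14) for all later indices, and summation gives $\sum\|g_k\|^2<\infty$.

(ii) Put $n_\varepsilon=\lfloor\Delta/(c_4\varepsilon^2)\rfloor+1$, and suppose that $\|g_k\|>\varepsilon$ for all $k\le2^{R+1}n_\varepsilon$. Any $n_\varepsilon$ consecutive indices in this range include a large one. Otherwise (14) would decrease $f$ by more than $\Delta$.

Let $T_0=0$ and $T_{l+1}=2j_l+1$, where $j_l$ is the first large index with $j_l\ge T_l$. Then $T_{l+1}\le2T_l+2n_\varepsilon$, so $T_l\le(2^{l+1}-2)n_\varepsilon$ for $l\le R$. By (21), $C_{T_R}\le f_0-Rb_0/2<f^*$, a contradiction.

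(iii) By (i) and (13), $g_k\to0$ and $s_k\to0$. The compact set $\mathcal L$ has finitely many stationary points, so $x_k$ converges to one of them, say $\bar x$. For large $k$, the values $f_k$ decrease to $f(\bar x)$, and (14) and (18) give

$$c_4\|g_k\|^2\le f_k-f(\bar x)\le\tfrac12LB^2\|g_k\|^2.$$

With (14), the upper bound shows that $f_k-f(\bar x)$ decreases Q-linearly. The lower bound and (18) then give R-linear convergence of $x_k$. ∎

We now turn to (5). The PŁ inequality on $\mathcal L$ is

$$\|g(x)\|^2\ge2\mu(f(x)-f^*)\qquad(x\in\mathcal L),\tag{22}$$

with $\mu>0$. It holds for $\mu$-strongly convex functions. It also follows from Assumptions 2 and 4, because then $f(x)-f^*\le\frac12LB^2\|g(x)\|^2$ on $\mathcal L$.

**Theorem 2.** *Let Assumptions 1 and 2 and inequality (22) hold. Put $b_1=\min\{1,2\mu\delta c_3\}$.*

*(i) For every $\hat\alpha\in(0,\infty]$, all weights and every run,*

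$$f_{k+1}-f^*\le C_{k+1}-f^*\le e^{-b_1S_k/4}(f_0-f^*).\tag{23}$$

*(ii) Suppose also that Assumption 3 holds with $\hat\alpha<\infty$, or that Assumption 4 holds with any $\hat\alpha\in(0,\infty]$. Then there are $\theta\in(0,1)$ and $k_0$, independent of the weights and the run, such that*

$$f_k-f^*\le\theta^k(f_0-f^*)\quad(k\ge0),\qquad f_{k+1}-f^*\le\theta(f_k-f^*)\quad(k\ge k_0).$$

*The iterates converge R-linearly to a minimizer.*

**Proof.** Write $e_k=f_k-f^*$ and $E_k=C_k-f^*$.

(i) By (12) and (22), $E_k-e_{k+1}\ge b_1e_k$. For $k\ge1$, use (4), $e_k\le E_{k-1}$ and $Q_{k+1}\le2Q_k$ to obtain

$$E_{k-1}-E_{k+1}=\frac{E_{k-1}-e_k}{Q_k}+\frac{E_k-e_{k+1}}{Q_{k+1}}\ge\frac{b_1E_{k-1}}{2Q_k}.$$

Hence $E_{k+1}E_k\le e^{-b_1/(2Q_k)}E_kE_{k-1}$. Iterating and using the monotonicity of $E_k$ gives $E_{k+1}^2\le e^{-b_1S_k/2}E_0^2$.

(ii) There is $E_*>0$ such that $E_k\le E_*$ implies (14). Under Assumption 4, this is Lemma 4. Under Assumption 3, take $E_*=b_0$: a large index would give $f_{k+1}<C_k-b_0\le f^*$, so Lemma 3 applies.

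For all weights, $S_k\ge\sum_{j=1}^k1/(j+1)$. Thus (23) provides $k_0\ge1$, independent of the weights and the run, with $E_k\le E_*$ for $k\ge k_0$. For these $k$, (14) and (22) give $e_{k+1}\le(1-2\mu c_4)e_k$.

Furthermore, $e_1\le(1-b_1)e_0$ and $Q_1\le2$. So $e_k\le E_1\le(1-b_1/2)e_0$ for all $k\ge1$. Both asserted inequalities follow with

$$\theta=\max\{1-2\mu c_4,\ (1-b_1/2)^{1/k_0}\}.$$

Finally, $c_4\|g_k\|^2\le e_k$ for $k\ge k_0$. The iterates therefore converge R-linearly, by (13) under Assumption 3 and by (18) under Assumption 4. The limit has value $f^*$. ∎

If $\tau_k\le\tau_{\max}<1$, then $S_k\ge(1-\tau_{\max})k$. Part (i) thus recovers the R-linear convergence of [7, Theorem 2], without convexity or a step bound. That special case is of the same type as the results in [12,13]. Part (ii) covers unbounded memory, including the plain mean.

The additional hypotheses of Theorems 1 and 2 hold generically.

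**Theorem 3.** *Let $f$ satisfy Assumption 2. There is a set $\mathcal N\subset\mathbb R^n$ of Lebesgue measure zero with the following property. Let $v\notin\mathcal N$ and $f^v(x)=f(x)-v^Tx$, and suppose that $\{x:f^v(x)\le f^v(x_0)\}$ is compact. Then, for all weights, every run on $f^v$ with $\hat\alpha<\infty$ converges R-linearly to a stationary point of $f^v$. If $f$ is convex, this also holds for $\hat\alpha=\infty$.*

**Proof.** We use three facts about a Lipschitz map $g:\mathbb R^n\to\mathbb R^n$ [18]. It is differentiable almost everywhere, it maps null sets to null sets, and, by the area formula, the image of the set where its derivative is singular is null.

Let $\mathcal N$ be the image under $g$ of the set where $g$ is nondifferentiable or has a singular derivative. Then $\mathcal N$ is null. For $v\notin\mathcal N$, every stationary point of $f^v$ is nondegenerate. Compactness of the level set gives Assumptions 1 and 3(b), so Theorem 1(iii) applies.

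If $f$ is convex, the stationary points of $f^v$ form a nonempty convex set of isolated points, hence a single point. The Hessian there is positive semidefinite and nonsingular. Thus Assumption 4 holds, and Theorem 2(ii) applies. ∎

## 4. Analytical Results for Model Problems

### 4.1. Unconstrained Problem

The examples below are one-dimensional. By Lemma 1, $d_k$ then points downhill and $|d_k|\ge c_1|g_k|$, so a step can be specified by its trial point $z_k$. They extend to $\mathbb R^n$ by adding $\frac\mu2\|x'\|^2$ in the remaining variables $x'$ and starting from $x'=0$.

**Example 1** (the acceptance test is needed). Let $\chi$ be a smooth, odd, nondecreasing function with $\chi=1$ on $[\frac12,\infty)$, and let $f'(x)=2x+2\chi(x)$. Then $f$ is even, smooth and strongly convex, with a Lipschitz gradient. Take $\delta=0.1$ and $\sigma=0.8$, as in [7].

From $x_0=1$, choose $z_0=\frac12$. Conditions (2) and (3) hold, because $f(1)-f(\frac12)=\frac74\ge2\delta$ and $f'(\frac12)=3\le4\sigma$. Here $p=4$ and $h=2$, so $\hat x_0=-1$. If the accelerated point is always accepted, the iteration can alternate between $1$ and $-1$ forever, with $C_k=f(1)$ and $|g_k|=4$.

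The next theorem shows that the constant $2$ in (9) cannot be increased. It also shows that the dependence on $S_k$ in (23) is correct up to constants.

**Theorem 4.** *Let $L>2\mu>0$ and $\delta<1/2$. There are $f\in\mathcal F_{\mu,L}$ with $f^*=0$, a number $\nu\in(0,1)$ and a finite $\alpha_*$ with the following property. For all weights and every $\hat\alpha\ge\alpha_*$, there is a run with regular steps $\alpha_k\le\alpha_*$ in which every accelerated point is accepted and*

$$f_k\ge\nu C_k\ge\nu^{1+S_k}f_0>0\qquad(k\ge0).\tag{24}$$

*For the plain mean, this run satisfies $f_k\ge\nu f_0/(k+1)$ and $\sum_k\|g_k\|^2=\infty$.*

**Proof.** *The function.* For $G\in(2\mu,L)$, define $Z$ and $\lambda$ by

$$Z=1+\frac{2G}{G-2\mu},\qquad\frac1\lambda=1+\frac{(L-\mu)(Z-1)}{L-G}.$$

Then $1<Z<1/\lambda$. Let $f'(1)=G$, and let $f'$ have slope $\mu$ on $[1,Z]$ and slope $L$ on $[Z,1/\lambda]$. Substitution gives

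$$f'(Z)=G(Z-1)/2,\qquad f'(1/\lambda)=G/\lambda.$$

We can therefore extend $f'$ continuously by $f'(\lambda x)=\lambda f'(x)$ and $f'(-x)=-f'(x)$. With $f(0)=0$, we get an even function $f\in\mathcal F_{\mu,L}$ satisfying $f(\lambda x)=\lambda^2f(x)$.

As $G\uparrow L$, $Z$ stays bounded and $\lambda\to0$. Since $\delta<1/2$, we can fix $G$ so that

$$\tfrac12L(\lambda Z)^2+\delta G(1+\lambda Z)\le G-\tfrac12L.\tag{25}$$

Note that $f(1)\ge G-\frac12L$, because $f'(x)\ge G-L(1-x)$ on $[0,1]$.

*Two moves.* From $x=1$, a trial point $-w$ with $w>0$ satisfies (3). It has $pa=G(1+w)$, and the accelerated point is $1-t(w)$, where

$$t(w)=\frac{G(1+w)}{G+f'(w)}.$$

The first move uses $w=Z$. Then $t(Z)=2$, so the accelerated point is $-1$. Put

$$\Lambda=\frac{f(Z)+\delta G(1+Z)}{f(1)}>1.$$

If $C_k\ge\Lambda f_k$, both the trial point and the accelerated point pass their tests.

For the second move, observe that $t(\lambda)=1$ and

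$$t(\lambda Z)=1+\frac{\lambda(Z+1)}{2+\lambda(Z-1)}>1+\lambda.$$

So some $w\in(\lambda,\lambda Z)$ gives the accelerated point $-\lambda$. By (25),

$$f(-\lambda)\le f(-w)\le f(1)-\delta G(1+w).$$

Hence both points pass their tests whenever $C_k\ge f_k$.

By symmetry and scaling, both moves are available at every point $\pm\lambda^j$. Their step sizes are at most $\alpha_*=(1+Z)/(c_1G)$.

*The run.* Start at $x_0=1$. Make the first move if $C_k\ge\Lambda f_k$, and the second move otherwise. Put $\nu=\lambda^2/\Lambda$, so that $f_0\ge\nu C_0$.

Suppose $f_k\ge\nu C_k$. The first move gives $f_{k+1}=f_k\ge\nu C_k$. The second gives $f_{k+1}=\lambda^2f_k>\nu C_k$. Thus $f_{k+1}\ge\nu C_k\ge\nu C_{k+1}$ in both cases. By (4) and the weighted arithmetic–geometric mean inequality,

$$C_{k+1}\ge\Big(1-\frac1{Q_{k+1}}+\frac\nu{Q_{k+1}}\Big)C_k\ge\nu^{1/Q_{k+1}}C_k.$$

This proves (24). For the plain mean, $C_k\ge f_0/(k+1)$, and $\|g_k\|^2\ge2\mu f_k$ gives the last assertion. ∎

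**Corollary 1.** *Fix $0<\mu\le L$, $\delta<1/2$ and a sequence of weights. The following are equivalent.*

*(a) For every finite $\hat\alpha$, every run on every $f\in\mathcal F_{\mu,L}$ converges R-linearly.*

*(b) $L\le2\mu$ or $\liminf_{k\to\infty}S_k/k>0$.*

*For the plain mean, (a) holds if and only if $L\le2\mu$.*

**Proof.** If $L\le2\mu$, Assumption 3(a) holds and Theorem 2(ii) applies. If $\liminf S_k/k>0$, use (23). If both conditions fail, (24) gives a run with $\limsup(f_k-f^*)^{1/k}=1$. For the plain mean, $S_k=O(\log k)$. ∎

**Remark 1.** The linear rate in Theorem 2(ii) is due to the acceleration step. Suppose that step is omitted, and take $f(x)=x^2/2$ and $\delta<1/2$. The move $x_{k+1}=-x_k$ satisfies (2) and (3) when $C_k\ge(1+4\delta)f_k$. The move $x_{k+1}=-(1-2\delta)x_k$ always satisfies them. The last part of the proof of Theorem 4 then gives $f_k\ge\nu f_0/(k+1)$ for the plain mean, with $\nu=(1-2\delta)^2/(1+4\delta)$ and bounded steps.

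### 4.2. Image Restoration Problem

The restoration model in [7] has an $\ell_1$ penalty, which must be smoothed for Assumption 2 to hold. Consider

$$F_b(x)=\tfrac12\|Ax-b\|^2+\sum_i\phi((Yx)_i),\tag{26}$$

where $A$ is the blur matrix, $b$ is the observed image and $Y$ is a linear operator. The potential $\phi$ is bounded below and has a Lipschitz derivative. It may be nonconvex, and it need not be twice differentiable. The Huber potential is one example.

**Corollary 2.** *Let $A$ have full column rank. For almost every $b$, every run on (26) with $\hat\alpha<\infty$ converges R-linearly to a stationary point, for all starting points and weights. If $\phi$ is convex, the cap is unnecessary. If $\phi$ is convex and $C^2$, the conclusion holds for every $b$.*

**Proof.** All level sets of $F_b$ are compact, and $F_b(x)=F_0(x)-(A^Tb)^Tx+\frac12\|b\|^2$. The additive constant does not affect the method. The linear map $b\mapsto A^Tb$ is onto, so the preimage of the null set in Theorem 3 is null. This proves the first two claims. For convex $\phi\in C^2$, the Hessian is at least $A^TA$, so Assumption 4 holds and Theorem 2(ii) applies. ∎

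In particular, if the noise in $b$ has a density, the conclusion holds with probability one.

## 5. Conclusions and Discussion

With an acceptance test, the acceleration step of DSCG removes the bounded-memory hypothesis from its linear convergence theorem. For capped steps, this holds for PŁ functions whose curvature varies locally by a factor of at most two, and that factor is optimal. For convex functions with a positive definite Hessian at the minimizer, no cap is needed. Theorem 4 shows that some hypothesis beyond those of [7] is unavoidable for the plain mean, while Theorem 3 shows that, for problems with compact level sets, the exceptions disappear under almost every linear perturbation.

The constants in our bounds are not optimized. In particular, the factor $2^{R+1}$ in Theorem 1 and the index $k_0$ in Theorem 2 can be very large. We have also not determined the exact threshold for a fixed value of $\hat\alpha$. The results are analytical, and no numerical experiments are reported.
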